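\documentclass[letterpaper,11pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HE}{\mathrm{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{The worst-case price of privacy for robust distribution estimation:\\ $n^{5/4}$ samples at the optimal accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a class of distributions can be estimated from $n$ i.i.d.\ samples with error $\gamma\cdot\opt+\alpha$ and constant confidence, in Hellinger or total variation distance. We show that if $n\ge(\gamma/\alpha)^4$, then it can be estimated under $(\epsilon,\delta)$-differential privacy with error $O(\gamma^2\opt+\gamma\alpha)$ from $O(n^{5/4}\log^3(n/\delta)/\epsilon)$ samples, ignoring computation. The previous general bound was quadratic in $n$. For every sufficiently large constant $\gamma$ and suitable constants $\alpha$, we construct classes showing that neither the error $O(\gamma\alpha)$ nor, at this error, the exponent $5/4$ can be improved. We also show that no constant-factor relaxation of the error reduces the worst-case sample size to $n^{1+o(1)}$.
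\end{abstract}

\section{Introduction}

\subsection{Robust distribution estimation}

In distribution estimation, we observe independent samples from an unknown distribution $R$ and wish to approximate it using a model $\cP$, which need not contain $R$. Let $\cX$ be a standard Borel space with a $\sigma$-finite measure. We identify distributions with their densities and assume that estimators are jointly measurable. Throughout, $d$ denotes either of the two metrics
\[
\HE(P,Q)=\frac1{\sqrt2}\norm{\sqrt P-\sqrt Q}_2,\qquad \TV(P,Q)=\frac12\norm{P-Q}_1,
\]
and $\opt=\inf_{P\in\cP}d(P,R)$. Let $\gamma\ge1$ and $\alpha>0$. A possibly randomized estimator is \emph{$(\gamma,\alpha)$-robust for $\cP$ with $n$ samples} if, for every $R$, its output $\hat P$ on $n$ independent samples from $R$ satisfies
\begin{equation}\label{eq:robust}
\Pr\left[d(\hat P,R)\le\gamma\cdot\opt+\alpha\right]\ge 2/3.
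\end{equation}
This is the usual notion of agnostic learning. It says nothing about samples that are corrupted after they are drawn.

\subsection{Private distribution estimation}

An estimator $\cM$ is $(\epsilon,\delta)$-differentially private (DP) if
\[
\Pr[\cM(x)\in E]\le e^\epsilon\Pr[\cM(x')\in E]+\delta
\]
for all events $E$ and all datasets $x,x'$ that differ in one sample.

For two hypotheses, \citet{suresh} gave a test that is robust in Hellinger distance and matches the sample complexity of the Neyman-Pearson test up to constants. Its statistic is an average of bounded terms, so no sample has much influence, and that paper deduces that privacy with $\epsilon=1$ costs only a constant factor. It also proposes the test as a tool for estimating distributions from larger classes. This leads to the following question:
\begin{center}
\textit{If a class can be estimated robustly with $n$ samples,\\ how many samples does it take to estimate it privately?}
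\end{center}
At the best accuracy that can be guaranteed in general, we show that the worst-case answer is $n^{5/4}$, up to logarithmic factors. Informally, robustness lets us remove influential single samples, but it does not let us remove influential pairs.

\subsection{Related works}

\citet{ckmsu} determined the sample complexity of private simple hypothesis testing, and \citet{bksw} gave private estimators for classes with small covers. \citet{hkmn} and \citet{auz} convert robust estimators to private ones. Their reductions require robustness to worst-case changes of the dataset and depend on the dimension or volume of a parameter space.

For general classes, \citet{bkms} constructed a class that can be learned to a constant error, but not privately to the same error. The closest work is that of \citet{afzali}, who proved that every class that is learnable in total variation distance is privately learnable. Their bound for agnostic learning is a product of two non-private sample complexities, and so is quadratic in $n$. We lower the exponent from $2$ to $5/4$ and prove a matching lower bound. We do not optimize the absolute constants in the error.

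We use several known ideas. Training a student on privately aggregated teachers is due to \citet{pate}, building on \citet{nrs}. Removing a sample once it exhausts its own budget appears in \citet{fz} and \citet{kms}. Our scores are based on noisy influences \citep{odonnell}. The accuracy proof uses correlation rounding \citep{rt} and dual total correlation \citep{austin}; \citet{bv} use correlation rounding to compare adaptive and oblivious corruptions. The lower bound uses the fingerprinting method \citep{tardos,buv}, and its base case is a version of the trapdoor construction of \citet{bkms}.

There are two new ingredients. The first is a private procedure that removes influential samples, while leaving subsamples that look like i.i.d.\ draws from a slightly perturbed distribution. The second is a class that hides fingerprints in pairs of samples, where a small perturbation of the distribution cannot erase them.

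\section{Contributions}

\subsection{Estimator}\label{sec:estimator}

Let $\cE$ satisfy \eqref{eq:robust}. Run it on a constant number of independent blocks and return the output with the smallest median distance to the outputs. This triples $\gamma$ and $\alpha$ and reduces the failure probability to $10^{-4}$. We assume that this has been done.

We will privately generate $n$ synthetic samples from a distribution close to $R$ and run $\cE$ on them. This requires an intermediate estimate with $\ell_2$ sensitivity about $1/\sqrt n$. Averaging $\cE$ over $k$ blocks gives sensitivity $1/k$, and hence sample size $n^{3/2}$. Our goal is to obtain sensitivity about $1/k^2$ from $kn$ samples. Set
\[
K=\max\left\{1,\left\lfloor\min\left(n^{1/4},\frac{\alpha\sqrt n}{\gamma}\right)\right\rfloor\right\},\quad
L=\left\lceil C_2\log\frac{2n}{\delta}\right\rceil,\quad
p=\frac{c_1K}{L^3\sqrt n},\quad
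N=\left\lceil\frac{C_0n}{p}\right\rceil,
\]
and $m=100n$. The absolute constants are chosen in order: $C_0$ large, then $c_1$ small, then $C_2$ large. Thus
\begin{equation}\label{eq:param}
pK\le c_1/L^3,\qquad K(K-1)\le n\min(1,\alpha/\gamma)^2,\qquad N\le2^L.
\end{equation}
The letter $C$ denotes absolute constants that do not depend on $C_0,c_1,C_2$.

Fix a dataset of size $N$. For $S\subseteq[N]$, let $\hat P_S$ be the output of $\cE$ on a uniformly random ordered $n$-tuple of distinct indices from $S$. Put $\hat P_S=0$ if $|S|<n$. Define a function on $\cX\times(0,\infty)$ by
\[
\Phi(S)(x,u)=\Pr[\hat P_S(x)>u].
\]
It takes values in $[0,1]$ and has integral at most one, so $\norm{\Phi(S)}_2\le1$.

For $A\subseteq[N]$, a \emph{$p$-subsample} $S$ of $A$ contains each element independently with probability $p$. For such an $S$ and for $U\subseteq A$, let
\[
F(A)=\EE[\Phi(S)],\qquad
\hat\Phi_A(U)=\EE\left[\Phi(S)\prod_{i\in U}\frac{1_{i\in S}-p}{\sqrt{p(1-p)}}\right].
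\]
For $i\in A$, define two influence scores and a rate,
\[
a_i(A)=\frac{\|\hat\Phi_A(\{i\})\|_2}{\sqrt p},\qquad
b_i(A)=\frac1p\sum_{U\ni i}2^{-|U|}\|\hat\Phi_A(U)\|_2^2,\qquad
\lambda_i(A)=\frac1K+a_i(A)+b_i(A).
\]
The score $a_i$ measures the effect of sample $i$ on $F(A)$. The score $b_i$ controls its effect on the scores of the other samples. The estimator \textsc{RetireAndResample} is as follows.
\begin{enumerate}
\item Let $A_1=[N]$. In round $r=1,\ldots,K-1$, each $i\in A_r$ independently \emph{retires} with probability $1-e^{-\lambda_i(A_r)}$. The remaining indices form $A_{r+1}$.
\item Let $G=\frac1K\sum_{r=1}^KF(A_r)$.
\item Draw a Poisson process on $\cX\times(0,\infty)$ with intensity $m\Psi(G)$, where
\[
\Psi(v)=1_{v\ge1/3}\cdot\exp\left(-4L\,(2/3-v)_+\right).
\]
\item Run $\cE$ on the first coordinates of a random ordered $n$-tuple of its points. If there are fewer than $n$ points, output a fixed distribution.
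\end{enumerate}
The intensity is finite because $\{G\ge1/3\}$ has measure at most $3$. Step 1 has an equivalent description: give each index an independent standard exponential budget $E_i$, and retire it in the first round in which the running sum of its rates exceeds $E_i$.

\subsection{Theoretical guarantees}

\begin{Theorem}\label{thm:upper}
Let $d\in\{\HE,\TV\}$, and suppose that $\cP$ has a $(\gamma,\alpha)$-robust estimator with $n$ samples. For all $\epsilon,\delta\in(0,1]$, it has an $(\epsilon,\delta)$-DP, $(C\gamma^2,C\gamma\alpha)$-robust estimator with
\[
O\left(\frac n\epsilon\left(n^{1/4}+\min\left(\frac\gamma\alpha,\sqrt n\right)\right)\log^3\frac{2n}\delta\right)
\]
samples. In particular, $O(n^{5/4}\log^3(2n/\delta)/\epsilon)$ samples suffice if $n\ge(\gamma/\alpha)^4$.
\end{Theorem}

The lower bound holds even if the private estimator only has to work when $R\in\cP$.

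\begin{Theorem}\label{thm:lower}
There is an absolute constant $C_*$ with the following property. Let $d\in\{\HE,\TV\}$, let $t\ge0$ be an integer, let $\gamma\ge2C_*$, and put $\alpha=C_*(C_*/\gamma)^{t+1}$. For every sufficiently large integer $B$, there is a finite class $\cP$ on a finite domain such that:
\begin{enumerate}
\item $\cP$ has a $(\gamma,\alpha)$-robust estimator with $O(B^t)$ samples.
\item Every $(1,B^{-1/2})$-DP estimator that achieves $d(\hat P,P)\le1/12$ with probability at least $2/3$ for all $P\in\cP$ uses $\Omega(B^{t+1/4})$ samples.
\end{enumerate}
The implied constants and the threshold on $B$ depend only on $t$ and $\gamma$.
\end{Theorem}

\subsection{Implications for the price of privacy}

Taking $t=0$, $t=1$, and $t=\Theta(\log\Gamma)$ in Theorem~\ref{thm:lower} gives the three parts of the next corollary.

\begin{Corollary}\label{cor}
Consider the worst case over classes that have a $(\gamma,\alpha)$-robust estimator with $n$ samples, where $\gamma\ge2C_*$ is a constant. Let $\epsilon=1$ and $\opt=0$.
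\begin{enumerate}
\item For $\alpha=C_*^2/\gamma$, no sample size of the form $f(n,\gamma,\alpha)\,\mathrm{polylog}(1/\delta)$ suffices for private error $\gamma\alpha/(12C_*^2)$.
\item For $\alpha=C_*^3/\gamma^2$ and $\delta\le n^{-1/2}$, private error $\gamma^2\alpha/(12C_*^3)$ requires $\Omega(n^{5/4})$ samples.
\item For $\gamma=2C_*$ and every constant $\Gamma\ge2$, there is a constant $\alpha$ such that private error $\Gamma\alpha$ with $\delta\le n^{-1/2}$ requires $n^{1+\Omega(1/\log\Gamma)}$ samples.
\end{enumerate}
\end{Corollary}

By part 1, the error $C\gamma\alpha$ in Theorem~\ref{thm:upper} is optimal up to an absolute constant. For large $\gamma$, the error in part 2 exceeds $C\gamma\alpha$, so the exponent $5/4$ is optimal too. Part 3 shows that, unlike for two hypotheses, privacy can have a polynomial cost whatever constant factor we concede in the error.

\section{Proof of Theorem~\ref{thm:upper}}

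We first bound the effect of one sample on the scores and deduce privacy. We then show that retirement preserves accuracy. Standard inequalities are collected in Section~\ref{sec:distances}. We write $A-j$ and $A+j$ for removing and adding an index. For $j\in A$, let
\[
\chi_j(A)=K\sum_{i\in A-j}\left(\lambda_i(A)-\lambda_i(A-j)\right)^2.
\]

\begin{Lemma}\label{lem:scores}
For every dataset, every $A$, and distinct $i,j\in A$:
\begin{enumerate}
\item[(a)] $a_j(A),b_j(A)\le2$, $\ \sum_ja_j(A)^2\le1/p$, and $\sum_jb_j(A)\le1/(2p)$.
\item[(b)] $\norm{F(A)-F(A-j)}_\infty\le p$ and $\norm{F(A)-F(A-j)}_2\le\sqrt2\,p\,a_j(A)$.
\item[(c)] $|\lambda_i(A)-\lambda_i(A-j)|\le30p$ and $\chi_j(A)\le225\,pKL\,(b_j(A)+4\cdot2^{-L})$.
\end{enumerate}
In particular, $\sum_{j\in A}\chi_j(A)\le CKL$.
\end{Lemma}

\begin{proof}
Let $q=1-p\ge1/2$, and drop the subscript $A$. First and second differences of $\Phi$ have norm at most $2$ and $4$. Parseval's identity, applied to $\Phi$ and to these differences, gives
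\begin{equation}\label{eq:parseval}
\sum_U\|\hat\Phi(U)\|_2^2\le1,\qquad\sum_{U\ni j}\|\hat\Phi(U)\|_2^2\le4p,\qquad\sum_{U\ni i,j}\|\hat\Phi(U)\|_2^2\le16p^2.
\end{equation}
Together with $|U|2^{-|U|}\le1/2$, this proves (a). Setting $1_{j\in S}=0$ in the Fourier expansion gives
\begin{equation}\label{eq:restrict}
\hat\Phi_{A-j}(U)=\hat\Phi(U)-\sqrt{p/q}\,\hat\Phi(U+j),\qquad U\subseteq A-j.
\end{equation}
The case $U=\emptyset$ is the second bound in (b). The first holds because $\Pr[j\in S]=p$.

For (c), let $b_{ij}=p^{-1}\sum_{U\ni i,j}2^{-|U|}\|\hat\Phi(U)\|_2^2$. By \eqref{eq:parseval}, $b_{ij}\le4p$. By \eqref{eq:restrict},
\[
|a_i(A)-a_i(A-j)|\le\|\hat\Phi(\{i,j\})\|_2/\sqrt q\le\sqrt{8pb_{ij}}.
\]
The score $b_i(A)\le2$ is a weighted squared norm. Removing $j$ deletes terms of total value $b_{ij}$. By \eqref{eq:restrict}, it perturbs the remaining vector by one of squared norm $2(p/q)b_{ij}\le4pb_{ij}$. Hence
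\[
|b_i(A)-b_i(A-j)|\le b_{ij}+2\sqrt{8pb_{ij}}+4pb_{ij}.
\]
Since $b_{ij}\le2\sqrt{pb_{ij}}$, we get $|\lambda_i(A)-\lambda_i(A-j)|\le15\sqrt{pb_{ij}}\le30p$. Finally, separating the sets with $|U|\le L$ from the others,
\[
\sum_{i\ne j}b_{ij}\le\frac1p\sum_{U\ni j}|U|2^{-|U|}\|\hat\Phi(U)\|_2^2\le Lb_j(A)+4L2^{-L}.
\]
This proves (c). The last claim follows from (a) and $N\le2^L$.
\end{proof}

The point of (c) is that the effect of a sample on all other rates is bounded in terms of its own rate. A single budget therefore pays for both retirement and sampling.

\begin{Lemma}\label{lem:privacy}
\textsc{RetireAndResample} is $(1,\delta)$-DP.
\end{Lemma}

\begin{proof}
Fix a dataset and an index $j$. We compare the actual run with a reference run started from $[N]-j$, which does not depend on sample $j$.

Condition on a value $E_j\le L$; this excludes an event of probability $e^{-L}$. In both runs, record the sets $A'_r=A_r-j$ and the final Poisson process. Any sequence $(A'_r)$ determines the last round $\tau$ in which $j$ would be active in the actual run. By the budget rule and Lemma~\ref{lem:scores}(a),
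\begin{equation}\label{eq:budget}
\sum_{r\le\tau}\left(a_j(A'_r+j)+b_j(A'_r+j)\right)\le L+4.
\end{equation}
Define the \emph{cost} of a step as $\log\EE_{\Pi'}[(d\Pi/d\Pi')^L]$, where $\Pi,\Pi'$ are its conditional laws in the two runs, in either order.

\emph{Retirement.} A round is a function of independent Poisson variables with means $\lambda_i\ge1/K$. By Lemma~\ref{lem:scores}(c), the logarithms of these means differ by at most $30pK\le1/L$ between the runs. By \eqref{eq:poisson}, round $r\le\tau$ costs at most $L^2\chi_j(A'_r+j)$, and later rounds cost nothing. By Lemma~\ref{lem:scores}(c), \eqref{eq:param}, and \eqref{eq:budget}, the total is at most $CpKL^4\le Cc_1L$.

\emph{Sampling.} Let $G,G'$ be the averages in the two runs for the same sequence $(A'_r)$. Lemma~\ref{lem:scores}(b) and \eqref{eq:budget} give
\[
\norm{G-G'}_\infty\le p,\qquad\norm{G-G'}_2\le CpL/K.
\]
Restrict both Poisson processes to $\{G\ge1/3,\ G'\ge1/3\}$. Each loses total intensity at most $3me^{-4L(1/3-p)}\le3me^{-L}$, so its law changes by at most this much in total variation. On the common region, the log-intensities differ by at most $4L|G-G'|\le4Lp\le1/L$. By \eqref{eq:poisson}, the restricted step costs at most
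\[
16L^4m\norm{G-G'}_2^2\le CL^6np^2/K^2=Cc_1^2.
\]

Thus the costs sum to at most $L/4$ along every sequence. The product over steps of $(d\Pi/d\Pi')^Le^{-\text{cost}}$ has mean one under the second law. Hence the overall likelihood ratio has $L$th moment at most $e^{L/4}$ under that law. By Markov's inequality, under the first law it exceeds $e^{1/2}$ with probability at most $e^{L/4-(L-1)/2}$.

Now undo the restriction and average over $E_j$. The output laws $\mu,\mu'$ of the two runs satisfy $\mu(E)\le e^{1/2}\mu'(E)+\delta'$ in both orders, with $\delta'\le Cne^{-L/4}\le\delta/3$. Two datasets that differ at $j$ have the same reference run, so the lemma follows.
\end{proof}

Retirement depends on the data, so \eqref{eq:robust} does not directly apply to the remaining samples. The next lemma deals with this and is the main step in the accuracy proof. From now on, $X_1,\ldots,X_N$ are i.i.d.\ from $R$. Let $\tau_i$ be the last $r$ with $i\in A_r$, and let $W_i=(X_i,\tau_i)$. The sequence $(W_i)$ is exchangeable. Let $\nu_0$ be the law of an independent pair $(X,\tau)$ on $\cX\times[K]$, with $X\sim R$ and $\Pr[\tau\ge r]=e^{-(r-1)/K}$.

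\begin{Lemma}\label{lem:product}
There is an $s\le N-m$ such that the conditional law $\nu$ of $W_{s+1}$ given $W_1,\ldots,W_s$ satisfies
\begin{align}
\EE\,\KL(\nu,\nu_0)&\le(C/C_0)\min(1,\alpha/\gamma)^2,\label{eq:marginal}\\
\EE\,\KL\left(\mathrm{Law}(W_{s+1},\ldots,W_{s+m}\mid W_1,\ldots,W_s),\ \nu^{\otimes m}\right)&\le Cc_1^2.\label{eq:joint}
\end{align}
\end{Lemma}

\begin{proof}
For $1\le r<K$, let $\chi_{j,r}=\chi_j(A_r)$ if $j\in A_r$, and zero otherwise. By Lemma~\ref{lem:scores}, in every run
\begin{equation}\label{eq:total}
\sum_{j,r}\chi_{j,r}\le CLK(K-1).
\end{equation}
By \eqref{eq:poisson}, $\chi_{j,r}$ bounds the KL divergence between the other indices' transitions in round $r$ with and without $j$.

\emph{Marginal law.} Compare the law of $(W_j,W_{-j})$ with the product of $\nu_0$ and the law of a run started from $[N]-j$. By the chain rule and \eqref{eq:poisson}, the KL divergence is at most
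\[
\EE\sum_{r<K}\left(\chi_{j,r}+1_{j\in A_r}K\left(a_j(A_r)+b_j(A_r)\right)^2\right).
\]
This expression does not depend on $j$. Averaging over $j$ and using \eqref{eq:total} and Lemma~\ref{lem:scores}(a), it is at most
\[
\frac{K(K-1)}N\left(CL+\frac4p\right)\le\frac{CK(K-1)}{C_0n}.
\]
It also bounds $\EE\,\KL(\mathrm{Law}(W_j\mid W_{-j}),\nu_0)$. Convexity of KL and \eqref{eq:param} give \eqref{eq:marginal} for every $s$.

\emph{Dependence.} Write $h$ for entropy, taken relative to $R$ for each $X_i$ and to counting measure for each $\tau_i$. All entropies are finite, because the reference measure is finite and the joint densities are at most one. Let $h_s=h(W_{s+1}\mid W_1,\ldots,W_s)$, which is nonincreasing by exchangeability. The dual total correlation is
\[
D=h(W_1,\ldots,W_N)-\sum_jh(W_j\mid W_{-j})=\sum_{s=0}^{N-1}(h_s-h_{N-1}).
\]
Encode $W_j$ by $Z_{j,0}=X_j$ and $Z_{j,r}=1_{j\in A_{r+1}}$ for $1\le r<K$. Given all earlier variables $Z_{<r}$, the variables $Z_{j,r}$ are independent over $j$. Expanding both terms of $D$ by the chain rule in $r$ therefore gives
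\begin{equation}\label{eq:dtc}
D=\sum_j\sum_{r=0}^{K-1}I\left(Z_{j,r};\,Z_{-j,>r}\mid Z_{<r},Z_{-j,r}\right).
\end{equation}

Fix the data and a set $A_{r+1}$ containing $j$. Let $\Pi_1$ be the law of $Z_{-j,>r}$, and let $\Pi_0$ be its law when started from $A_{r+1}-j$. Then
\begin{equation}\label{eq:future}
\KL(\Pi_1,\Pi_0)\le\EE\left[\sum_{r'>r}\chi_{j,r'}\ \Big|\ X_1,\ldots,X_N,A_{r+1}\right].
\end{equation}
To see this, extend the second process by letting $j$ retire according to its usual rule without affecting the others. Then apply the chain rule and data processing.

Since $\Pi_0$ does not depend on $X_j$, the term $r=0$ in \eqref{eq:dtc} is at most $\EE\sum_{r'}\chi_{j,r'}$. For $r\ge1$, only the case $j\in A_r$ contributes. There $Z_{j,r}$ selects $\Pi_0$ with probability $\zeta=1-e^{-\lambda_j(A_r)}$ and $\Pi_1$ otherwise. As $1/K\le\lambda_j\le5$, inequality \eqref{eq:bit} bounds the conditional information by
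\[
CL\,\zeta(1-\zeta)\KL(\Pi_1,\Pi_0)\le CL\,\lambda_j(A_r)\,\EE\left[\sum_{r'>r}\chi_{j,r'}\ \Big|\ Z_{<r},Z_{-j,r}\right].
\]
Here the factor $1-\zeta$ removes the conditioning on $j\in A_{r+1}$ in \eqref{eq:future}. The rates of $j$ while it is active sum to at most $E_j+5$. Summing over $j$ and $r$ and using \eqref{eq:total},
\[
D\le CL\cdot\EE\left[6+\max_jE_j\right]\cdot LK^2\le CL^3K^2.
\]

\emph{Choice of $s$.} Monotonicity gives $h_{\lfloor N/2\rfloor}-h_{N-1}\le2D/N$. The range $\lfloor N/2\rfloor,\ldots,N-1$ contains at least $N/(4m)$ disjoint intervals of length $m$. So some $s\le N-m$ has $h_s-h_{s+m-1}\le8Dm/N^2$. For this $s$, the left side of \eqref{eq:joint} equals
\[
\sum_{i=0}^{m-1}(h_s-h_{s+i})\le\frac{8Dm^2}{N^2}\le CL^3(pK)^2\le Cc_1^2.\qedhere
\]
\end{proof}

Let $\rho=\gamma\cdot\opt+3\alpha$. Call $\hat P_S$ \emph{accurate} if $|S|\ge n$ and $d(\hat P_S,R)\le\rho$.

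\begin{Lemma}\label{lem:accurate}
For each $r\le K$, if $S$ is a $p$-subsample of $A_r$, then $\hat P_S$ is accurate with probability at least $0.99$ over all the randomness.
\end{Lemma}

\begin{proof}
Split each retirement into two independent causes, with rates $1/K$ and $a_i+b_i$. Each index independently escapes the first cause throughout with probability at least $1/e$. By Lemma~\ref{lem:scores}(a), the expected number of retirements from the second is at most $K(\sqrt{N/p}+1/p)\le2N/\sqrt{C_0}$. For large $C_0$, with probability at least $0.998$ we therefore have $|A_r|\ge N/4$ and $|S|\ge n$.

Given the retirement process and $|S|\ge n$, the input to $\cE$ is a uniformly random ordered $n$-tuple from $A_r$. By exchangeability, such a tuple has the same law as the first $n$ active samples in any fixed order. Choose an order that begins with $s+1,\ldots,s+m$. It suffices to show that, with probability at least $0.992$, this block contains $n$ active samples and $\cE$ has error at most $\rho$ on the first $n$ of them.

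By \eqref{eq:joint} and Pinsker's inequality, we may replace the block by $m$ independent draws from $\nu$, losing $0.002$ in probability. By \eqref{eq:marginal}, with probability at least $0.998$ we have $\HE(\nu,\nu_0)\le\min(1,\alpha/\gamma)/20$. Suppose that this holds, and let $Q$ be the law under $\nu$ of $X$ given $\tau\ge r$. Since $\nu_0(\tau\ge r)\ge1/e$, \eqref{eq:basic} and \eqref{eq:normalize} give
\[
\nu(\tau\ge r)\ge1/4,\qquad\HE(Q,R)\le4\HE(\nu,\nu_0),\qquad d(Q,R)\le\alpha/\gamma.
\]
So the block contains $n$ active samples except with probability $e^{-11}$, and they are i.i.d.\ from $Q$. By robustness at $Q$, except with probability $10^{-4}$ the output is within
\[
\gamma(\opt+\alpha/\gamma)+\alpha+\alpha/\gamma\le\rho
\]
of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that the error is at most $25\gamma\rho$ with probability at least $0.9$. We may assume that $\rho\le1/24$, since $d\le1$.

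Given the data and the sets $A_r$, let $\hat P=\hat P_S$, where $r$ is uniform on $[K]$ and $S$ is a $p$-subsample of $A_r$. Then $G(x,u)=\Pr[\hat P(x)>u]$. By Lemma~\ref{lem:accurate} and Markov's inequality, with probability at least $0.94$ the conditional probability that $\hat P$ is accurate is at least $5/6$. Assume that this holds.

The first coordinates of the Poisson process have intensity $mY$, where $Y(x)=\int_0^\infty\Psi(G(x,u))\,du$. The function $\Psi$ lies in $[0,1]$, vanishes below $1/3$, and equals one from $2/3$ onward. Hence
\[
\Pr[\hat P(x)\ge Y(x)]\ge1/3,\qquad\Pr[\hat P(x)\le Y(x)]\ge1/3.
\]
So for each $x$, with probability at least $1/6$, $\hat P$ is accurate and $Y(x)$ lies between $R(x)$ and $\hat P(x)$. Integrating over $x$ gives $\|\sqrt Y-\sqrt R\|_2^2\le12\rho^2$ if $d=\HE$, and $\norm{Y-R}_1\le12\rho$ if $d=\TV$. In both cases $\int Y\ge1/2$, and by \eqref{eq:normalize} the distribution $\tilde R=Y/\int Y$ satisfies $d(\tilde R,R)\le12\rho$.

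The process thus has at least $n$ points with probability at least $0.999$, and their first coordinates are i.i.d.\ from $\tilde R$. By robustness at $\tilde R$, except with probability $10^{-4}$ the final error is at most
\[
\gamma(\opt+12\rho)+\alpha+12\rho\le25\gamma\rho.
\]

We have $N=O(n^{3/2}L^3/K)$ and $\sqrt n/K\le\min(\sqrt n,\,2\max(n^{1/4},\gamma/\alpha))$. With Lemma~\ref{lem:privacy}, this proves the theorem for $\epsilon=1$. A $(1,\delta)$-DP algorithm run on a uniformly random subset containing a fraction $\kappa$ of the data is $(\log(1+\kappa(e-1)),\kappa\delta)$-DP \citep{bbg}. Starting from $\lceil2N/\epsilon\rceil$ samples gives the general case.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Construction of the class}

Let $g\ge2$, to be chosen later. Take a complete $B$-ary tree with its root at depth $0$ and its leaves at depth $t+1$. Put
\[
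w_l=\frac{g^l}{1+g+\cdots+g^{t+1}},\qquad\eta=w_0\le g^{-(t+1)}.
\]
Note that $w_{t+1}\ge1/2$ and $\eta\le1/3$.

Each node owns some \emph{cells}, and each cell holds a binary string whose length depends only on the depth. The \emph{table} of a node is the concatenation of its strings. We fill the cells from the leaves upward.
\begin{itemize}
\item A leaf has one cell, which holds a $10$-bit \emph{key}.
\item A node $v$ at depth $l\le t$ has $M_l$ \emph{slots} of two cells each, where $M_t=B$ and $M_l=B^{2(t-l)}$ for $l<t$.
\item Slot $i$ of $v$ has a bit $y_{ic}$ for each child $c$. Its \emph{message} lists, for each $c$, the table of $c$ if $y_{ic}=1$ and a string of zeros otherwise.
\item At depth $t$, both cells of a slot hold its message. At depth $l<t$, the first holds a \emph{pad} and the second holds the XOR of the pad and the message.
\end{itemize}
A choice of keys, bits, and pads defines a distribution on (cell, string) pairs: pick depth $l$ with probability $w_l$, pick a uniform cell at that depth, and output it with its content. The marginal on cells is always the same. Let $\cP$ consist of the distributions for which, at each depth, at most a fraction $\eta$ of the bits $y_{ic}$ are zero.

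\subsection{Robust estimation}

Let $P\in\cP$ be closest to $R$ in $d$, and let $\Delta=\HE^2(P,R)$. We guess the content of every cell and output the resulting distribution $\hat P$. Both $\HE^2(\hat P,P)$ and $\TV(\hat P,P)$ equal the $P$-mass of the cells that are guessed wrongly. We guess the root arbitrarily, losing $\eta$. Every other table is taken from a message of its parent.

Draw a Poisson number of samples with mean $n_0=32\eta^{-1}\log(1/\eta)B^t$. Except with probability $0.01$, this uses at most $2n_0$ samples.

\emph{Leaves.} For each node $v$ at depth $t$, read the keys of its children from the first sample that falls in its cells. Let $P(v)$ and $R(v)$ be the masses of these cells. The nodes with $R(v)<P(v)/4$ have total $P$-mass at most $8\Delta$. Any other node receives a sample except with probability $\eta$.

For a point $x$ at depth $t$, let $\xi(x)$ be the fraction of children whose key it gives wrongly, and let $\xi=0$ elsewhere. Then $\EE_P\xi\le\eta w_t$, so $\EE_R\xi\le2\eta w_t+4\Delta$ by \eqref{eq:basic}. The children of $v$ have total mass $gP(v)$. Hence the expected mass of wrong leaves is at most
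\[
8g\Delta+\eta+4g\,\EE_R\xi\le24g\Delta+9\eta.
\]

\emph{Depths $1,\ldots,t$.} For each node at depth $l<t$, list a default message and the XORs of all pairs of samples that fall in the two cells of one slot.

Call a cell \emph{weak} if $R$ gives its true content less than a quarter of its $P$-mass. Weak cells have total $P$-mass at most $8\Delta$. So the nodes in which more than a quarter of the slots contain a weak cell have total $P$-mass at most $64\Delta$.

Consider any other node $v$ at depth $l<t$, and let $\xi_v$ be its fraction of zero bits. At least $M_l/4$ of its slots have no weak cell and omit at most a fraction $2\xi_v$ of the children. The true contents of their cells are sampled independent Poisson numbers of times, with means at least
\[
\frac{n_0w_l}{8B^lM_l}\ge z:=\frac{4\log(1/\eta)}{\sqrt{M_l}}.
\]
For large $B$, the list misses all these messages with probability at most $\exp(-M_l(1-e^{-z})^2/4)\le\eta$. Therefore the best choice of one message from each list has expected wrong mass at most $64g\Delta+3\eta$.

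If $t\ge1$, draw $B^t$ fresh samples and take the choice that disagrees with the fewest of them at depths $1,\ldots,t$. There are $\exp(O(B^{t-1}\log n_0))=\exp(o(B^t))$ choices. By Hoeffding's inequality, for large $B$ and with probability at least $0.99$, all their empirical disagreement rates are within $\eta$ of the rates under $R$. Applying \eqref{eq:basic} in both directions, the selected choice has wrong mass at most four times that of the best choice, plus $12\Delta+4\eta$.

By Markov's inequality, the total wrong mass is at most $C(g\Delta+\eta)$ with probability at least $2/3$. Let $\omega=1/2$ if $d=\HE$ and $\omega=1$ if $d=\TV$. Since $\Delta^\omega\le\opt$, there is an absolute constant $C_*$ such that
\[
d(\hat P,R)\le C_*g^\omega\opt+C_*g^{-\omega(t+1)}.
\]
Setting $g=(\gamma/C_*)^{1/\omega}$ proves part 1.

\subsection{Private estimation}

Suppose that an estimator as in part 2 uses $N=kB^t$ samples. We may assume that $1\le k\le B^{1/4}$.

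Let $\beta=\eta/(100(t+1))$. Draw all keys and pads uniformly and independently. Give each non-root node $c$ an independent bias $\theta_c$. With probability $1-\beta$ it equals $1$, and otherwise it has density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. Given the biases, draw the bits $y_{ic}$ independently with mean $\theta_c$. By Markov's inequality, the resulting $P$ is in $\cP$ with probability at least $0.99$.

From $\hat P$, guess each key to be the most likely string in its cell. A wrong guess contributes at least the $P$-mass of that cell to $\|\hat P-P\|_1$. So if $d(\hat P,P)\le1/12$, the fraction of wrong guesses is at most $4\,\TV(\hat P,P)\le0.48$.

Choose a uniformly random leaf. Let $q_l$ be the probability that its key is guessed correctly when the biases at depths $1,\ldots,l$ on its path are set to zero. Then
\begin{equation}\label{eq:ends}
q_0\ge0.99\cdot\tfrac23\cdot0.52>0.34,\qquad q_{t+1}\le k/B+2^{-10}.
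\end{equation}
The second bound holds because the key of a leaf with bias zero appears only in its own cell. We claim that for $0\le l\le t$,
\begin{equation}\label{eq:hybrid}
q_l\le q_{l+1}+\beta+\frac{Ck^2}{\beta\sqrt B}.
\end{equation}
Summing \eqref{eq:hybrid} and using \eqref{eq:ends} gives $k^2=\Omega(\beta\sqrt B/(t+1))$, which proves part 2.

To prove \eqref{eq:hybrid}, fix a node $v$ at depth $l$ and set the biases on its path to zero. No other node's cells then depend on the table of $v$. For a child $c$, let $f_c\in[0,1]$ be the fraction of leaves in its subtree that are guessed correctly. Let $\phi_c(\theta)=\EE[f_c\mid\theta_c=\theta]$, a polynomial in $\theta$. Averaged over $v$ and $c$, the value $\phi_c(0)$ equals $q_{l+1}$, and $\phi_c(1)$ is at least $q_l-\beta$. Define
\[
\sigma_{ic}=\frac{y_{ic}-\theta_c}{\sqrt{\theta_c(1-\theta_c)}},
\]
with $\sigma_{ic}=0$ if $\theta_c=1$. Differentiating the law of the bits gives
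\[
\sqrt{\theta(1-\theta)}\,\phi_c'(\theta)=\EE\Big[f_c\sum_i\sigma_{ic}\ \Big|\ \theta_c=\theta\Big].
\]
Integrating over $\theta_c$ and summing over $c$,
\begin{equation}\label{eq:fingerprint}
\frac\beta\pi\sum_c\left(\phi_c(1)-\phi_c(0)\right)=\sum_{i=1}^{M_l}\EE\langle f,\sigma_i\rangle.
\end{equation}

Condition on the cells in which the samples fall, which are independent of the keys, pads, biases, and bits. Let $J_i$ be the number of samples in slot $i$. Call the slot \emph{open} if $l<t$ and both its cells are sampled, or if $l=t$ and $J_i\ge1$.

At depth $l<t$, either cell on its own is uniform and independent of the message. So if slot $i$ is not open, then $f$ is independent of $\sigma_i$ given the biases, and $\EE\langle f,\sigma_i\rangle=0$.

If slot $i$ is open, replace its $J_i$ samples by a fixed point, and let $f'$ be the resulting vector. Given the biases, $f'$ is independent of $\sigma_i$, whose coordinates are independent and centered with variance at most one. Thus $\EE|\langle f',\sigma_i\rangle|\le\sqrt B$ and $\EE\norm{\sigma_i}_1\le B$. For fixed keys, pads, biases, and bits, $\langle f,\sigma_i\rangle_+$ is a function of the estimator's output with values in $[0,\norm{\sigma_i}_1]$. Applying the privacy guarantee $J_i$ times, with $\delta=B^{-1/2}$, gives
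\[
\EE\langle f,\sigma_i\rangle\le e^{J_i}\sqrt B+J_ie^{J_i}\delta B\le e^{2J_i}\sqrt B.
\]

Finally, $J_i$ is binomial with mean at most $\mu=N/(B^lM_l)\le1$, so $\Pr[J_i=j]\le\mu^j/j!$. If $l<t$, an open slot has $J_i\ge2$, and the right side of \eqref{eq:fingerprint} is at most $CM_l\mu^2\sqrt B=Ck^2\sqrt B$. If $l=t$, it is at most $CM_t\mu\sqrt B=Ck\sqrt B$. Dividing by $\beta B/\pi$ and averaging over $v$ proves \eqref{eq:hybrid}. \qed

\section{Relationship between distances}\label{sec:distances}

\subsection{Hellinger distance, total variation distance, and KL divergence}

For any function $f$ with values in $[0,1]$,
\begin{equation}\label{eq:basic}
\HE^2\le\TV\le\sqrt2\,\HE,\qquad2\HE^2\le\KL,\qquad\EE_Rf\le2\EE_Pf+4\HE^2(P,R).
\end{equation}
The first two are standard, and the third follows from $R\le2P+2(\sqrt R-\sqrt P)^2$. For nonzero vectors in any normed space, the triangle inequality gives
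\begin{equation}\label{eq:normalize}
\norm{\frac u{\norm u}-\frac v{\norm v}}\le\frac{2\norm{u-v}}{\norm v}.
\end{equation}

\subsection{Poisson processes}

Let $\Pi,\Pi'$ be the laws of Poisson processes with positive integrable intensities $\lambda,\lambda'$. Suppose that $z=\log(\lambda/\lambda')$ satisfies $|z|\le1/L$. Then
\begin{equation}\label{eq:poisson}
\KL(\Pi,\Pi')\le\int\frac{(\lambda-\lambda')^2}{\lambda'},\qquad
\log\EE_{\Pi'}\left[\left(\frac{d\Pi}{d\Pi'}\right)^L\right]\le L^2\int\lambda'z^2\le L^2\int\frac{(\lambda-\lambda')^2}{\lambda},
\end{equation}
and the first bound does not need the condition on $z$. Indeed, the left sides equal $\int(\lambda z-\lambda+\lambda')$ and $\int\lambda'(e^{Lz}-Le^z+L-1)$. Now use $z\le e^z-1$, the bound $e^u-1-u\le u^2$ for $|u|\le1$, and $|z|\le|\lambda-\lambda'|/\sqrt{\lambda\lambda'}$. By data processing, the bounds also hold for any function of the processes.

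\subsection{Information carried by one bit}

Let $Z$ equal $0$ with probability $\zeta$ and $1$ otherwise, and let $V\sim\Pi_Z$. Put $c(\zeta)=\log((1-\zeta)/\zeta)/(1-2\zeta)$, with $c(1/2)=2$. The two-point logarithmic Sobolev inequality \citep{dsc} states that
\[
\EE[f(Z)^2\log f(Z)^2]-\EE[f(Z)^2]\log\EE[f(Z)^2]\le c(\zeta)\,\zeta(1-\zeta)\,(f(0)-f(1))^2.
\]
Apply it to $f(i)=\sqrt{\Pi_i(v)}$, sum over $v$, and use \eqref{eq:basic}. This gives
\begin{equation}\label{eq:bit}
I(Z;V)\le c(\zeta)\,\zeta(1-\zeta)\,\KL(\Pi_1,\Pi_0).
\end{equation}
If $\zeta=1-e^{-\lambda}$ with $1/K\le\lambda\le5$, then $c(\zeta)\le C\log(2K)\le CL$.

\section{Conclusion}

For fixed $\gamma$ and $\alpha$, a robust estimator with $n$ samples can be made private with about $n^{5/4}$ samples, at the cost of a factor $O(\gamma)$ in the error. For large $\gamma$, both the factor and the exponent are optimal in the worst case. We have not optimized the dependence on $\epsilon$ or the logarithms, and the estimator as described is not computationally efficient. If the error may grow by a factor of order $\gamma^t$ with $t\ge2$, Theorem~\ref{thm:lower} gives the lower bound $n^{1+1/(4t)}$ for large $\gamma$, while our upper bound remains $n^{5/4}$. Closing this gap is open.

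\end{document}
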